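\documentclass[12pt]{article}
\usepackage[width=180mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tB}{\tilde{\mathcal{B}}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\An}{\mathcal{A}}
\newcommand{\Mass}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\spt}{spt}
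\DeclareMathOperator*{\argmin}{arg\,min}

\title{Atomic Gradient Flows for the Total Variation:\\ Finite Sparsity and Exact Convergence for Analytic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \emph{Atomic Gradient Flows} (AGFs), introduced by Amend, Carioni and Zemas, approach a regularized convex problem by evolving $n$ weighted atoms in the closure of the extremal points of the regularizer's unit ball. We ask whether a \emph{finite} $n$ can produce an \emph{exact} minimizer. We study this for the total variation of functions on the torus $\T^d$, $2\le d\le7$, with a quadratic fidelity and a forward operator with real-analytic kernel, such as a Gaussian blur. The data may be infinite-dimensional, and no source condition, non-degeneracy or smallness of the noise is assumed.\\
We first prove that every minimizer takes finitely many values and jumps across finitely many disjoint analytic hypersurfaces. The number of atoms is bounded in terms of the kernel and the norm of the data. This is false for $C^\infty$ kernels.\\
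We then prove a gradient inequality for the particle energy near its minimal value, with constants independent of $n$. It implies that the AGF converges to the exact minimum at rate $O(1/t)$ for every sufficiently large fixed $n$. For this last statement, the initial atoms must sample a fully supported law, and their mobility must lie below a threshold independent of $n$.
\end{abstract}

\tableofcontents

\section{Introduction}

Since the work of Rudin, Osher and Fatemi \cite{ROF}, the total variation has been the standard regularizer for recovering functions with edges. Given a linear operator $K$ with values in a Hilbert space $Y$, and data $f\in Y$, one solves
\begin{equation}\label{eq:P}
\min_u J(u)\,,\quad\text{where}\quad J(u):=\tfrac12\|Ku-f\|_Y^2+\RR(u)\,,\qquad \RR(u):=|Du|(\T^d)\,.
\end{equation}
The extremal points of the ball $B:=\{\RR\le1\}$ are normalized indicator functions of simple sets \cite{Fleming,ACMM}. When $Y$ is finite-dimensional, the representer theorems of \cite{Boyer,BC} give one minimizer that is a combination of at most $\dim Y$ such atoms. This bound grows with the number of measurements and gives no information for infinite-dimensional data.

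Amend, Carioni and Zemas \cite{ACZ} proposed to optimize directly over such combinations, for general one-homogeneous regularizers. Their \emph{Atomic Gradient Flow} (AGF) is a metric gradient flow of $n$ weights $c^j\ge0$ and $n$ atoms $u^j$ in the weak*-closure $\tB$ of $\Ext(B)$. We use the particle energy in the form
\begin{equation}\label{eq:Jn}
\JJ_n(\bc,\bu):=\frac12\Big\|\frac1n\sum_{j=1}^n(c^j)^2Ku^j-f\Big\|_Y^2+\frac1n\sum_{j=1}^n(c^j)^2\,.
\end{equation}
They prove that the particle discretization is consistent as $n\to\infty$ and relate the flow to a Wasserstein gradient flow. Convergence to minimizers is left open there, and the total variation in dimension $d\ge2$ is singled out as a case in which the space of atoms is hard to understand. Two questions arise. Is the discretization exact for some finite $n$? If so, does the flow reach the minimum?

The available answers rely on non-degeneracy hypotheses. In the plane, De Castro, Duval and Petit \cite{DDP} show that the minimizer is finitely sparse if the noise and the regularization parameter are small and the ground truth is sparse and satisfies a non-degenerate source condition; see also \cite{CDPP}. The fast rates for conditional gradient methods in \cite{BCFW} assume that the dual variable has finitely many maximizers in $\tB$, with quadratic growth around them. For Dirac masses, the theorem of Chizat and Bach \cite{CB} concerns the many-particle limit and assumes that the flow converges; see \cite{PPP} for extensions, and \cite{FSP} for global convergence by means of birth and death steps. The result closest to ours is due to Chizat \cite{C22}. He obtains exact convergence with finitely many slowly moving particles on a finite-dimensional manifold, assuming that the minimizer is unique, sparse and non-degenerate.

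We answer both questions without any hypothesis on the minimizer, when $2\le d\le7$ and
\[
Ku=\int_{\T^d}u(x)\Phi(x)\,dx\qquad\text{with }\Phi:\T^d\to Y\text{ real-analytic}\,.
\]
After fixing the setting in Section \ref{sec:setting}, we prove in Section \ref{sec:finite} that \emph{every minimizer of \eqref{eq:P} takes finitely many values}, and that its jump set is a finite disjoint union of closed analytic hypersurfaces (Theorem \ref{thm:sparse}). In particular,
\[
\min\JJ_n=\min J\qquad\text{for all }n\ge N\,,
\]
where $N$ depends only on $\Phi$ and on a bound for $\|f\|_Y$. The level sets of a minimizer solve a prescribed mean curvature problem, and we show that this problem has finitely many solutions. The underlying alternative, that an analytic family of stable hypersurfaces is either discrete or can be continued, comes from the theory of minimal surfaces; see Tomi \cite{Tomi} and Morgan \cite{Morgan}. The analytic Lyapunov--Schmidt reduction that we use is that of Simon \cite{Simon}.

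Section \ref{sec:loj} contains the main estimate (Theorem \ref{thm:loj}). Below a fixed energy level $\min J+\varepsilon_0$, the gap $\JJ_n-\min J$ is bounded by a constant times the first-order stationarity defect of the particles. Neither $\varepsilon_0$ nor the constant depends on $n$. There are two difficulties. The elements of $\tB$ have no regularity, and may have lost perimeter in the passage to the closure; we handle this with Allard's theorem. Moreover, the constants in {\L}ojasiewicz-type inequalities depend on the number of variables. We therefore compress an arbitrary configuration to a bounded number of particles, combining Weierstrass division with Carath\'eodory's theorem, at an error linear in the defect.

In Section \ref{sec:conv} we deduce that
\[
\JJ_n(\bc_t,\bu_t)-\min J\le\frac{C}{\beta t}\qquad\text{for all }t>0,\ n\ge n_0,\ \beta\le\beta_0\,,
\]
provided the initial atoms sample a fully supported law (Theorem \ref{thm:global}). Here $\beta$ is the mobility of the atoms, that is, a scale factor in the metric on $\tB$. The bound contains no discretization error. The division of the evolution into a phase dominated by the weights and a local phase follows \cite{C22}.

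Section \ref{sec:examples} gives examples, which show that degenerate problems do occur and that analyticity cannot be replaced by smoothness. Our constants come from compactness arguments and are not explicit. We do not know whether the restrictions $d\le7$ and $\beta\le\beta_0$ are necessary.

\section{Setting and Preliminaries}\label{sec:setting}

Let $\T^d:=\R^d/\mathbb Z^d$. Sets are identified up to null sets, $P(E)$ is the perimeter of $E$, $\partial^*E$ is its reduced boundary, and $\chi_E:=\one_E-|E|$. We pose \eqref{eq:P} on the space $\mathcal M$ of zero-mean functions in $L^r(\T^d)$, for a fixed $1<r<\frac d{d-1}$. The ball $B$ is compact in $\mathcal M$, so its weak*-topology is that of $L^1$. We make the following assumptions throughout.

\begin{enumerate}[label=\textnormal{(A\arabic*)}]
\item\label{a1} The dimension satisfies $2\le d\le 7$.
\item\label{a2} $Y$ is a real Hilbert space, $f\in Y$, and $Ku=\int u\,\Phi\,dx$, where $\Phi:\T^d\to Y$ is locally the sum of a norm-convergent power series.
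\item\label{a3} $\varrho$ is a metric on $\tB$ with $\varrho(u,v)\le\|u-v\|_{L^1}$, and $\beta\in(0,1]$.
\end{enumerate}
A regularization parameter can be absorbed into $\Phi$ and $f$. Since $\tB$ is compact, every metric as in \ref{a3} induces the weak*-topology. The $L^1$-distance itself is an example.

Subtracting the mean of $\Phi$ does not change $K$ on $\mathcal M$, so we assume $\int\Phi=0$. Then $K\chi_E=K\one_E$, and the function
\[
\eta_p(x):=(p,\Phi(x))_Y\,,\qquad p\in Y\,,
\]
has zero mean. For some $\rho_0>0$, $\Phi$ has a bounded holomorphic extension to $\{|\operatorname{Im}z|<2\rho_0\}$. Let $\An$ be the Banach space of real functions on $\T^d$ with a bounded holomorphic extension to $\{|\operatorname{Im}z|<\rho_0\}$, normed by the supremum of this extension. By Montel's theorem, $p\mapsto\eta_p$ is a compact operator from $Y$ to $\An$.

A set $E$ of finite perimeter is \emph{indecomposable} if it has no partition into sets $E_1,E_2$ of positive measure with $P(E)=P(E_1)+P(E_2)$. It is \emph{simple} if $0<|E|<1$ and both $E$ and its complement are indecomposable. This property is invariant under diffeomorphisms, and
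\[
\Ext(B)=\{\chi_E/P(E):E\text{ simple}\}\,,
\]
see \cite{ACMM} and \cite[Theorem 4.7]{BC}. The proofs use only the coarea formula and the constancy theorem on indecomposable sets, and apply unchanged on the torus. We need three facts about the closure, proved in Appendix \ref{app:closure}.

\begin{lem}[\textit{The state space}]\label{lem:closure}\
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Every $u\in\tB\setminus\{0\}$ is uniquely of the form $a\chi_E$ with $a>0$, and $aP(E)\le1$. The number $a$ and the function $\one_E\in L^1$ depend continuously on $u$.
\item Let $0<P(E)<\infty$. Suppose that $d\ge3$, or that $E$ is open with $C^1$ boundary and both $E$ and $\T^d\setminus\overline E$ are connected. Then $a\chi_E\in\tB$ for all $0<a\le1/P(E)$.
\item Let $d=2$, let $E$ be simple and $x\in\partial^*E$. If $R<\frac12$ and $\pi R^2<\min\{|E|,1-|E|\}$, then $|D\one_E|(B_R(x))\ge2R$.
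\end{enumerate}
\end{lem}

\begin{defin}[\textit{Atomic Gradient Flow}]\label{def:agf}
Endow $\Omega^n:=[0,\infty)^n\times\tB^n$ with the distance
\[
d_n^2\big((\bc,\bu),(\tilde\bc,\tilde\bu)\big):=\frac1n\sum_{j=1}^n\Big(|c^j-\tilde c^j|^2+\frac1\beta\varrho^2(u^j,\tilde u^j)\Big)\,.
\]
Given $z_0\in\Omega^n$ and $\tau>0$, choose iteratively
\begin{equation}\label{eq:scheme}
z_{k+1}\in\argmin_{z\in\Omega^n}\Big\{\JJ_n(z)+\frac1{2\tau}d_n^2(z,z_k)\Big\}\,.
\end{equation}
An \emph{AGF} is any pointwise limit $(\bc_t,\bu_t)_{t\ge0}$ of the piecewise constant interpolants along a sequence $\tau\to0$.
\end{defin}

The functional $\JJ_n$ is continuous with compact sublevel sets. Hence AGFs exist from every initial point and are continuous curves \cite[Proposition 2.2.3]{AGS}. They need not be unique, and our results hold for all of them.

\begin{rem}
The energy \eqref{eq:Jn} is the lifted functional of \cite{ACZ} evaluated at an empirical measure, and it is the form used in the examples there. It satisfies
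\begin{equation}\label{eq:sandwich}
\min J\le J\Big(\frac1n\sum_{j=1}^n(c^j)^2u^j\Big)\le\JJ_n(\bc,\bu)\,.
\end{equation}
In \cite{ACZ} the atoms are restricted to a geodesic subset of $\tB$ on which the second inequality is taken to be an equality. We work on all of $\tB$ and need neither property.
\end{rem}

We next record the optimality conditions. Minimizers $\bar u$ of $J$ exist, and they all have the same residual $\bar p:=f-K\bar u$. Since $J(\bar u)\le J(0)$, we have $\|\bar p\|_Y\le\|f\|_Y$. With $\bar\eta:=\eta_{\bar p}$, minimality is equivalent to
\begin{equation}\label{eq:opt}
\int\bar\eta\,v\le\RR(v)\quad\forall v\in\mathcal M\,,\qquad\int\bar\eta\,\bar u=\RR(\bar u)\,.
\end{equation}
Set
\[
V_p(u):=1-\int\eta_p\,u\,,\qquad\DD(p):=(p,f)_Y-\tfrac12\|p\|_Y^2\,.
\]
By \eqref{eq:opt}, $V_{\bar p}\ge0$ on $B$ and $\min J=\DD(\bar p)$. A \emph{configuration} is a finitely supported positive measure $\mu=\sum_jm^j\delta_{u^j}$ on $\tB$. Its residual is $p:=f-\sum_jm^jKu^j$, and its energy is $\EE(\mu):=\frac12\|p\|_Y^2+\sum_jm^j$. Thus $\EE(\mu)=\JJ_n(\bc,\bu)$ when $m^j=(c^j)^2/n$. Expanding the square gives
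\begin{equation}\label{eq:identity}
\EE(\mu)=\DD(p')+\int V_{p'}\,d\mu+\tfrac12\|p-p'\|_Y^2\qquad\forall p'\in Y\,.
\end{equation}

Finally, we collect what we need from geometric measure theory.

\begin{defin}[\textit{Prescribed mean curvature problem}]
For $\eta\in\An$ we set $\GG_\eta(E):=P(E)-\int_E\eta$, and denote by $\Sol(\eta)$ the family of minimizers of $\GG_\eta$ among all measurable subsets of $\T^d$.
\end{defin}

Each $E\in\Sol(\eta)$ is a $(\Lambda,r_0)$-minimizer of the perimeter. Since $d\le7$, it has an open representative with $C^{1,\alpha}$ boundary \cite[Theorems 21.8 and 28.1]{Maggi}. This is the only use of the upper bound in \ref{a1}. The boundary $\Sigma:=\partial E$ has mean curvature $\eta$, so it is smooth, and in fact analytic \cite{Morrey}.

Let $\nu$ be the outer normal of $\Sigma$ and $S:=\nabla\nu$. For small $\phi\in C^1(\Sigma)$, let $E_\phi$ be the set obtained from $E$ by moving its boundary to $\{x+\phi(x)\nu(x):x\in\Sigma\}$. Then
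\begin{equation}\label{eq:graphenergy}
\GG_\eta(E_\phi)=-\int_E\eta+\int_\Sigma\Big[\det(I+\phi S)\sqrt{1+|(I+\phi S)^{-1}\nabla\phi|^2}-\int_0^{\phi}\eta(x+t\nu)\det(I+tS)\,dt\Big]\,.
\end{equation}
We denote by $\NN(\phi,\eta)$ the first variation of \eqref{eq:graphenergy} in $\phi$, a distribution on $\Sigma$. We fix an exponent $q\in(d,\infty)$, so that $W^{2,q}(\Sigma)\subset C^1(\Sigma)$.

For a $(d-1)$-varifold $W$ we write $\|W\|$ for its weight measure and $\Mass(W)$ for its mass. Its first variation is $\delta W(X):=\frac d{dt}\big|_{t=0}\Mass((\Psi_t)_\#W)$, where $\Psi_t$ is the flow of the smooth vector field $X$. The multiplicity-one varifold of $\partial^*E$ is $|\partial^*E|$. The next lemma is a standard consequence of Allard's theorem; see Appendix \ref{app:graph}.

\begin{lem}[\textit{Convergence as graphs}]\label{lem:graph}
Let $\eta_0\in\An$ and $E\in\Sol(\eta_0)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
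\item Let $\one_{E_k}\to\one_E$ in $L^1$. Let $W_k$ be varifolds with density at least $1$ at $\|W_k\|$-a.e.\ point, such that for some $\Lambda$ and all $X$
\[
\|W_k\|\ge|D\one_{E_k}|\,,\qquad\Mass(W_k)\to P(E)\,,\qquad|\delta W_k(X)|\le\Lambda\int|X|\,d\|W_k\|\,.
\]
Then, for large $k$, $E_k=E_{\phi_k}$ and $\spt\|W_k\|=\partial E_k$, where $\phi_k\to0$ in $C^1(\Sigma)$. If $\Sigma=\emptyset$, this means that $E_k=E$.
\item If $\phi_k\to0$ in $C^1(\Sigma)$, $\eta_k\to\eta_0$ in $\An$ and $\NN(\phi_k,\eta_k)\to0$ in $L^\infty(\Sigma)$, then $\phi_k\to0$ in $W^{2,q}(\Sigma)$.
\end{enumerate}
\end{lem}

\section{Finite sparsity of the minimizers}\label{sec:finite}

In this section we prove that the restriction to finitely many atoms is exact.

\begin{thm}[\textit{Finite sparsity}]\label{thm:sparse}
Assume \ref{a1}--\ref{a2}. For every $R>0$ there is $N=N(\Phi,R)$ such that, if $\|f\|_Y\le R$, every minimizer $\bar u$ of $J$ has the following properties.
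\begin{enumerate}[label=\textnormal{(\roman*)}]
\item It takes at most $N$ values, and its jump set is a finite union of pairwise disjoint, closed, embedded analytic hypersurfaces.
\item It can be written as $\bar u=\sum_{i=1}^Nb_iv_i$ with $v_i\in\Ext(B)$, $b_i\ge0$ and $\sum_ib_i=\RR(\bar u)$.
\end{enumerate}
In particular, $\min\JJ_n=\min J$ for all $n\ge N$.
\end{thm}

We first derive this from the following statement, which is proved in Subsections \ref{sub:reduction} and \ref{sub:count}.

\begin{thm}\label{thm:finite}
Assume \ref{a1}. For every $\eta\in\An$ the family $\Sol(\eta)$ is finite, and its cardinality is bounded on compact subsets of $\An$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
The set $\{\eta_p:\|p\|_Y\le R\}$ is relatively compact in $\An$ and contains $\bar\eta$. Let $N$ bound $\#\Sol$ on it. By \eqref{eq:opt}, $\GG_{\bar\eta}\ge0$, so $\Sol(\bar\eta)$ is the zero set of $\GG_{\bar\eta}$.

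Let $v\in\mathcal M$ satisfy $\int\bar\eta\,v=\RR(v)$. Since $\int\bar\eta=0$, the coarea formula gives
\[
0=\RR(v)-\int\bar\eta\,v=\int_\R\GG_{\bar\eta}(\{v>t\})\,dt\,.
\]
Hence $\{v>t\}\in\Sol(\bar\eta)$ for a.e.\ $t$, and then for all $t$ by right-continuity. So $v$ takes at most $N$ values, and
\begin{equation}\label{eq:layers}
v=\sum_ia_i\chi_{E_i}\,,\qquad a_i>0\,,\quad E_i\in\Sol(\bar\eta)\text{ nested}\,,\quad\sum_ia_iP(E_i)=\RR(v)\,.
\end{equation}
If the boundaries of two nested sets touch, they have the same outer normal at the contact point and solve the same equation. By the strong maximum principle they share the entire component through that point. Taking $v=\bar u$ gives (i).

By \eqref{eq:layers}, the face $\{v\in B:\int\bar\eta\,v=1\}$ is the convex hull of the points $\chi_E/P(E)$ with $E\in\Sol(\bar\eta)$ and $P(E)>0$. It is thus a polytope with at most $N$ vertices, and these are extremal in $B$. If $\bar u\ne0$, the face contains $\bar u/\RR(\bar u)$, which gives (ii). The last claim follows from \eqref{eq:sandwich} by taking $(c^i)^2=nb_i$ and $u^i=v_i$ for $i\le N$, and zero weights otherwise.
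\end{proof}

\begin{rem}
Let the fidelity be $\mathcal F(Ku)$, with $\mathcal F$ convex and differentiable. Then \eqref{eq:opt} holds with $\bar p=-\nabla\mathcal F(K\bar u)$. So (i) and (ii) remain true for every minimizer, with $N$ depending on $\Phi$ and $\|\bar p\|_Y$.
\end{rem}

\subsection{Reduction to one variable per boundary component}\label{sub:reduction}

Fix $\eta_0\in\An$ and $E\in\Sol(\eta_0)$, and let $\Gamma$ range over the components of $\Sigma=\partial E$. By \eqref{eq:graphenergy}, $\NN$ is affine in $\nabla^2\phi$ and in $\eta$, and its coefficients extend holomorphically in $(\phi,\nabla\phi)$, uniformly over $\Sigma$. Therefore
\[
\NN:W^{2,q}(\Sigma)\times\An\to L^q(\Sigma)\qquad\text{and}\qquad(\phi,\eta)\mapsto\GG_\eta(E_\phi)
\]
are analytic near $(0,\eta_0)$. We have $\NN(0,\eta_0)=0$, and the derivative in $\phi$ at this point is the Jacobi operator
\[
L:=-\Delta_\Sigma-|S|^2-\partial_\nu\eta_0\,.
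\]
It is non-negative because $E$ is a minimizer. On each $\Gamma$ its first eigenvalue is simple and has a positive eigenfunction $\zeta_\Gamma$, which we normalize in $L^2$ and extend by zero. Let $\Pi$ be the $L^2$-orthogonal projection onto the span of the $\zeta_\Gamma$. All the remaining eigenvalues are positive, so $L$ is an isomorphism from $W^{2,q}\cap\ker\Pi$ onto $L^q\cap\ker\Pi$.

\begin{lem}[\textit{Reduced functional}]\label{lem:reduction}
There is an analytic map $(s,\eta)\mapsto\phi(s,\eta)\in W^{2,q}(\Sigma)$, defined for $s=(s_\Gamma)$ near $0$ and $\eta$ near $\eta_0$, with $\phi(0,\eta_0)=0$ and the following properties. Write $E(s,\eta):=E_{\phi(s,\eta)}$ and $g(s,\eta):=\GG_\eta(E(s,\eta))$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item There are analytic functions $g_\Gamma$ with $g(s,\eta)=\GG_\eta(E)+\sum_\Gamma g_\Gamma(s_\Gamma,\eta)$, and
\[
\partial_{s_\Gamma}g=\int_\Sigma\NN(\phi(s,\eta),\eta)\,\zeta_\Gamma\,,\qquad\partial_\eta g\,[h]=-\int_{E(s,\eta)}h\,.
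\]
\item If $(\phi,\eta)$ is close to $(0,\eta_0)$ in $W^{2,q}\times\An$ and $s_\Gamma=\int_\Sigma\phi\,\zeta_\Gamma$, then
\[
\|\phi-\phi(s,\eta)\|_{W^{2,q}}\le C\|\NN(\phi,\eta)\|_{L^q}\,.
\]
\item At $(0,\eta_0)$ one has $\partial_{s_\Gamma}|E(s,\eta)|>0$ and $\partial^2_\eta g\le0$.
\end{enumerate}
\end{lem}

\begin{proof}
The analytic implicit function theorem solves
\begin{equation}\label{eq:LS}
(I-\Pi)\,\NN\Big(\sum_\Gamma s_\Gamma\zeta_\Gamma+\psi,\ \eta\Big)=0\,,\qquad\Pi\psi=0\,,
\end{equation}
for $\psi=\psi(s,\eta)$. Set $\phi(s,\eta):=\sum_\Gamma s_\Gamma\zeta_\Gamma+\psi(s,\eta)$. The $\psi$-derivative of the left-hand side of \eqref{eq:LS} stays close to the isomorphism $L$, which gives (ii).

Equation \eqref{eq:LS} decouples over the components, which gives the splitting of $g$. The function $\NN(\phi(s,\eta),\eta)$ lies in the range of $\Pi$, so it is orthogonal to all derivatives of $\psi$. The chain rule then yields the two formulas in (i).

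Differentiating \eqref{eq:LS} at $(0,\eta_0)$ gives $\partial_s\psi=0$, hence $\partial_{s_\Gamma}|E(s,\eta)|=\int_\Sigma\zeta_\Gamma>0$. It also shows that $w:=\partial_\eta\psi[h]$ solves $Lw=(I-\Pi)h$. Consequently $\partial_\eta^2g[h,h]=-\int_\Sigma hw=-\int_\Sigma wLw\le0$.
\end{proof}

\subsection{Counting the minimizing sets}\label{sub:count}

\begin{lem}\label{lem:compact}
Let $\eta_k\to\eta_0$ in $\An$ and $E_k\in\Sol(\eta_k)$. Along a subsequence, there are $E\in\Sol(\eta_0)$ and $s_k\to0$ such that $E_k=E(s_k,\eta_k)$ and $\nabla_sg(s_k,\eta_k)=0$.
\end{lem}

\begin{proof}
The perimeters are bounded, so a subsequence converges in $L^1$ to a set $E$. The minimal values converge. By lower semicontinuity, $E\in\Sol(\eta_0)$ and $P(E_k)\to P(E)$. Lemma \ref{lem:graph}, with $W_k=|\partial^*E_k|$, gives $E_k=E_{\phi_k}$, where $\NN(\phi_k,\eta_k)=0$ and $\phi_k\to0$ in $W^{2,q}$. Now apply Lemma \ref{lem:reduction} (ii) and (i).
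\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Fix $\eta_0$. By Lemma \ref{lem:compact}, $\Sol(\eta_0)$ is compact in $L^1$. We claim that $E\in\Sol(\eta_0)$ is a non-isolated point if and only if $g_\Gamma(\cdot,\eta_0)$ is constant near $0$ for some $\Gamma$.

If $E$ is not isolated, Lemma \ref{lem:compact} gives critical points $0\ne s_k\to0$ of $g(\cdot,\eta_0)$. For some $\Gamma$, the zeros of $\partial_sg_\Gamma(\cdot,\eta_0)$ then accumulate at $0$. This is an analytic function of one variable, so it vanishes identically.

Conversely, suppose that $g_\Gamma(\cdot,\eta_0)$ is constant. Varying $s_\Gamma$ alone gives a continuous curve of minimizers through $E$. By Lemma \ref{lem:reduction} (iii), their volume is strictly increasing in $s_\Gamma$ near $0$. This proves the claim. It also shows that near each non-isolated minimizer there is a non-isolated minimizer of larger volume.

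The non-isolated points of $\Sol(\eta_0)$ thus form a compact set on which the volume has no maximum. This set is empty, and $\Sol(\eta_0)$ is finite. Moreover, by the claim, for all $E\in\Sol(\eta_0)$ and all $\Gamma$,
\begin{equation}\label{eq:order}
\partial_sg_\Gamma(\cdot,\eta_0)\text{ has a zero of finite order }\ell_\Gamma\ge1\text{ at }0\,.
\end{equation}
By Rouch\'e's theorem, for $\eta$ near $\eta_0$ the function $\partial_sg_\Gamma(\cdot,\eta)$ has at most $\ell_\Gamma$ zeros in a fixed neighborhood of $0$. Lemma \ref{lem:compact} then gives
\[
\#\Sol(\eta)\le\sum_{E\in\Sol(\eta_0)}\ \prod_{\Gamma\subset\partial E}\ell_\Gamma\qquad\text{for }\eta\text{ near }\eta_0\,.
\]
So $\#\Sol$ is locally bounded, and therefore bounded on compact sets.
\end{proof}

\section{A gradient inequality uniform in the number of particles}\label{sec:loj}

For $p\in Y$ and $u\in\tB$, define the \emph{slope} and the \emph{defect} of the atom $u$ by
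\[
\sigma_p(u):=\limsup_{\tB\ni v\to u}\frac{(V_p(u)-V_p(v))^+}{\|u-v\|_{L^1}}\,,\qquad e_p(u):=|V_p(u)|+\sigma_p(u)\,.
\]
The two terms of $e_p$ measure the failure of stationarity in the weight and in the atom.

\begin{thm}[\textit{Gradient inequality}]\label{thm:loj}
Assume \ref{a1}--\ref{a2}. There are $\varepsilon_0,C_0>0$, depending only on $\Phi$ and $f$, with the following property. If $\mu$ is a configuration with residual $p$ and $\EE(\mu)\le\min J+\varepsilon_0$, then
\begin{equation}\label{eq:loj}
\EE(\mu)-\min J\le C_0\int_{\tB}e_p\,d\mu\,.
\end{equation}
\end{thm}

The right-hand side vanishes wherever the local slope of $\JJ_n$ vanishes, as one sees by varying one coordinate at a time. So no $\JJ_n$ has a critical value in $(\min J,\min J+\varepsilon_0]$.

In this section $\Sol^\circ$ is the finite family of sets in $\Sol(\bar\eta)$ with non-empty boundary. For $E\in\Sol^\circ$ we apply Lemma \ref{lem:reduction} with $\eta_0=\bar\eta$, and write $g^E(s,p):=g(s,\eta_p)$ and $g_\Gamma(s,p):=g_\Gamma(s,\eta_p)$. Thus
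\begin{equation}\label{eq:gE}
g^E(0,\bar p)=0\,,\qquad\nabla_pg^E(s,p)=-K\one_{E(s,\eta_p)}\,,\qquad\nabla_p^2g^E(0,\bar p)\le0\,.
\end{equation}

\subsection{Regularity of almost critical atoms}

\begin{lem}\label{lem:almost}
There is $C>0$ with the following property. For every $\gamma>0$ there is $\delta>0$ such that, if $\|p-\bar p\|_Y\le\delta$, $u\in\tB$ and $e_p(u)\le\delta$, then
\[
u=\frac{\chi_{E_\phi}}{P(E_\phi)}\quad\text{for some }E\in\Sol^\circ\,,\qquad\|\phi\|_{W^{2,q}}\le\gamma\,,\qquad\|\NN(\phi,\eta_p)\|_{L^\infty}\le Ce_p(u)\,.
\]
\end{lem}

\begin{proof}
Let $p_k\to\bar p$ and $e_{p_k}(u_k)\to0$. It suffices to prove the conclusion along a subsequence, with $\phi_k\to0$ in $W^{2,q}$ and with $C$ independent of the sequence. Put $C_B:=\max_B\|\cdot\|_{L^1}$.

\emph{Step 1: the limit.} Along a subsequence, $u_k$ converges to a point of $\tB$ at which $V_{\bar p}$ vanishes. By Lemma \ref{lem:closure} (i), $u_k=a_k\chi_{E_k}$ with $a_k\to\bar a>0$ and $\one_{E_k}\to\one_E$ in $L^1$. Moreover $1=\bar a\int_E\bar\eta\le\bar aP(E)\le1$. Hence $E\in\Sol^\circ$ and $1/a_k\to P(E)$.

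\emph{Step 2: dilations.} Suppose that Lemma \ref{lem:closure} (ii) applies to $E_k$ and that $a_kP(E_k)<1$. Then $(1+t)u_k\in\tB$ for small $t>0$, so $\sigma_{p_k}(u_k)\ge(1-V_{p_k}(u_k))/C_B$. This is impossible for large $k$. Thus $a_kP(E_k)=1$ whenever $k$ is large and Lemma \ref{lem:closure} (ii) applies to $E_k$.

\emph{Step 3: deformations.} Call a varifold $W$ \emph{admissible} for $u=a\chi_F\in\tB$ if its density is at least $1$ a.e., $\|W\|\ge|D\one_F|$, $\Mass(W)=1/a$, and
\[
\chi_{\Psi(F)}/\Mass(\Psi_\#W)\in\tB\qquad\text{for every smooth diffeomorphism }\Psi\,.
\]
Given such a $W$ and the flow $\Psi_t$ of $X$, let $u^t:=\chi_{\Psi_t(F)}/\Mass((\Psi_t)_\#W)$. Then
\begin{align*}
\frac d{dt}\Big|_{t=0}V_p(u^t)&=a\,(1-V_p(u))\,\delta W(X)-a\int_{\partial^*F}\eta_p\,X\cdot\nu_F\,,\\
\limsup_{t\to0}\frac{\|u^t-u\|_{L^1}}{|t|}&\le2a\int_{\partial^*F}|X|+a\,C_B\,|\delta W(X)|\,,
\end{align*}
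where we used $\partial_t\one_{\Psi_t(F)}=-X\cdot D\one_{\Psi_t(F)}$. The modulus of the first quantity is at most $\sigma_p(u)$ times the second. If $\|p-\bar p\|_Y\le1$ and $e_p(u)$ is small, absorbing terms gives $|\delta W(X)|\le C\int_{\partial^*F}|X|$, and then
\begin{equation}\label{eq:firstvar}
\Big|\delta W(X)-\int_{\partial^*F}\eta_p\,X\cdot\nu_F\Big|\le Ce_p(u)\int_{\partial^*F}|X|\,.
\end{equation}
By Step 1, Lemma \ref{lem:graph} (i) therefore applies to any choice of admissible varifolds $W_k$ for $u_k$.

\emph{Step 4: $|\partial^*E_k|$ is admissible for large $k$.} If $d\ge3$, this follows from Step 2 and Lemma \ref{lem:closure} (ii).

Let $d=2$. For fixed $k$, choose simple sets $F_l$ with $\chi_{F_l}/P(F_l)\to u_k$. Then $F_l\to E_k$ in $L^1$ and $P(F_l)\to1/a_k$. Along a subsequence, $|\partial^*F_l|$ converges to a varifold $W_k$. By Lemma \ref{lem:closure} (iii), $W_k$ has lower density at least $1$ at every point of its support. The sets $\Psi(F_l)$ are simple and $P(\Psi(F_l))\to\Mass(\Psi_\#W_k)$. Hence $W_k$ is admissible. By Step 3, for large $k$ the set $E_k$ has $C^1$ boundary and $\spt\|W_k\|=\partial E_k$.

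Let $U$ be a thin tubular neighborhood of $\partial E_k$. Lemma \ref{lem:closure} (iii) shows that $\partial^*F_l\subset U$ for large $l$. So $\one_{F_l}$ is locally constant off $\overline U$, and for large $l$ it equals $\one_{E_k}$ there. Distinct components of $E_k$ are at positive distance. If there were two, then for thin $U$ the set $F_l$ would split into two parts of positive measure at positive distance, contrary to its indecomposability. The same holds for the complements.

Thus $E_k$ and $\T^2\setminus\overline{E_k}$ are connected. So $E_k$ is simple, $a_kP(E_k)=1$ by Step 2, and $|\partial^*E_k|$ is admissible.

\emph{Step 5: conclusion.} We now have $u_k=\chi_{E_k}/P(E_k)$ and $E_k=E_{\phi_k}$, with $\phi_k\to0$ in $C^1(\Sigma)$. For $\xi\in C^\infty(\Sigma)$, take $X(x+t\nu(x))=\xi(x)\nu(x)$ near $\Sigma$. Its flow maps $E_{\phi_k}$ to $E_{\phi_k+t\xi}$. So \eqref{eq:firstvar}, with $W=|\partial^*E_k|$, reads
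\[
|\langle\NN(\phi_k,\eta_{p_k}),\xi\rangle|\le Ce_{p_k}(u_k)\,\|\xi\|_{L^1(\Sigma)}\,.
\]
This is the required $L^\infty$ bound, and $C$ is uniform since $\Sol^\circ$ is finite. Lemma \ref{lem:graph} (ii) gives $\phi_k\to0$ in $W^{2,q}$.
\end{proof}

\subsection{Compression to a bounded number of particles}

Carath\'eodory's theorem can preserve only finitely many integrals, whereas $Y$ may be infinite-dimensional. By \eqref{eq:order}, however, the observations depend on finitely many moments up to an error controlled by the defect.

\begin{lem}[\textit{Compression}]\label{lem:compress}
There are $N_0\in\mathbb N$ and $\rho,C>0$ such that the following holds for all $E\in\Sol^\circ$ and all $p$ near $\bar p$. Put $h^E(s):=|g^E(s,p)|+|\nabla_sg^E(s,p)|$, and let $\alpha$ be a finitely supported positive measure on $\{s:\max_\Gamma|s_\Gamma|\le\rho\}$. Then there is a positive measure $\alpha'$ of the same mass, supported on at most $N_0$ points of $\spt\alpha$, with
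\[
\int h^E\,d\alpha'=\int h^E\,d\alpha\,,\qquad\Big\|\int\nabla_pg^E(s,p)\,d(\alpha-\alpha')(s)\Big\|_Y\le C\int h^E\,d\alpha\,.
\]
\end{lem}

\begin{proof}
Fix $\Gamma$. The functions $G(z):=\partial_sg_\Gamma(z,p)$ and $H(z):=\nabla_pg_\Gamma(z,p)$ extend holomorphically to a fixed disc, with bounds uniform in $p$. The second takes values in the complexification of $Y$.

By \eqref{eq:order} and Rouch\'e's theorem, for each small $\rho>0$ there is $c>0$ such that the following holds for $p$ near $\bar p$. One has $|G|\ge c$ on $\{|z|=\rho\}$, and $G$ has exactly $\ell_\Gamma$ zeros in $\{|z|\le\rho\}$, counted with multiplicity, all of modulus less than $\rho/2$. Let $Q$ be the monic polynomial with these zeros, and set
\[
R_\Gamma(z):=\frac1{2\pi i}\oint_{|w|=\rho}\frac{H(w)}{Q(w)}\,\frac{Q(w)-Q(z)}{w-z}\,dw\,.
\]
This is a polynomial of degree less than $\ell_\Gamma$, with coefficients bounded uniformly in $p$. By Cauchy's formula, $H-R_\Gamma$ is divisible by $Q$. So $(H-R_\Gamma)/G$ is holomorphic on the closed disc, and the maximum principle gives
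\begin{equation}\label{eq:division}
\|\nabla_pg_\Gamma(z,p)-R_\Gamma(z)\|\le C\,|\partial_sg_\Gamma(z,p)|\qquad\text{for }|z|\le\rho\,.
\end{equation}

By Carath\'eodory's theorem for convex cones, there is a positive $\alpha'$, supported on at most $1+\sum_\Gamma\ell_\Gamma$ points of $\spt\alpha$, that gives the same integrals as $\alpha$ to $h^E$ and to all monomials $s_\Gamma^i$ with $0\le i<\ell_\Gamma$. Then $\alpha-\alpha'$ annihilates the constants and each $R_\Gamma(s_\Gamma)$. Since $\nabla_pg^E=-K\one_E+\sum_\Gamma\nabla_pg_\Gamma$, the estimate follows from \eqref{eq:division}.
\end{proof}

\subsection{Proof of the gradient inequality}

Some weights may tend to zero, and the defect controls the derivative in a weight only after multiplication by that weight. We therefore use the following classical variant of the {\L}ojasiewicz inequality; see \cite[Section 7.1]{HS} for its algebraic form. A proof is recalled in Appendix \ref{app:analytic}.

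\begin{lem}\label{lem:analytic}
If $F$ is real-analytic near $\bar x\in\R^m$, then $|F(x)-F(\bar x)|\le C\sum_{i=1}^m|x_i-\bar x_i|\,|\partial_iF(x)|$ for some $C$ and all $x$ near $\bar x$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:loj}]
Suppose the theorem fails. Then there are configurations $\mu_k$, with residuals $p_k$, such that $\omega_k:=\int e_{p_k}\,d\mu_k$ satisfies
\begin{equation}\label{eq:contra}
k\,\omega_k<\EE(\mu_k)-\min J\le1/k\,.
\end{equation}
Put $\theta_k:=\sqrt k\,\omega_k$, which tends to $0$. We show that $\EE(\mu_k)-\min J\le C\theta_k$ along a subsequence, with $C$ independent of $k$. This contradicts \eqref{eq:contra}.

The masses of the $\mu_k$ are bounded, and \eqref{eq:identity} with $p'=\bar p$ shows that $p_k\to\bar p$. From now on we omit the index $k$ and write $\mu=\sum_jm^j\delta_{u^j}$.

\emph{Step 1: passing to the reduced variables.} Call $j$ \emph{good} if $e_p(u^j)\le k^{-1/2}$. The other atoms have total mass at most $\theta$. For large $k$, Lemma \ref{lem:almost} writes each good atom as $u^j=\chi_{F^j}/P(F^j)$, where $F^j=E_{\phi^j}$ for some $E\in\Sol^\circ$. Moreover $\max_j\|\phi^j\|_{W^{2,q}}\to0$ as $k\to\infty$.

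Set $s^j_\Gamma:=\int\phi^j\zeta_\Gamma$. By Lemma \ref{lem:reduction} (ii), $\|\phi^j-\phi(s^j,\eta_p)\|_{W^{2,q}}\le Ce_p(u^j)$. We also have $\GG_{\eta_p}(F^j)=P(F^j)V_p(u^j)$. The quantities $\GG_{\eta_p}(E_\phi)$, $\NN(\phi,\eta_p)$ and $K\one_{E_\phi}$ are Lipschitz in $\phi\in W^{2,q}$ near $0$. So Lemma \ref{lem:reduction} (i) and \eqref{eq:gE} give
\[
h^E(s^j)+\big\|K\one_{F^j}+\nabla_pg^E(s^j,p)\big\|_Y\le Ce_p(u^j)\,.
\]
Let $\alpha^E:=\sum_j\frac{m^j}{P(F^j)}\delta_{s^j}$, the sum running over the good indices attached to $E$. The perimeters $P(F^j)$ are bounded away from zero, and $f-p=\sum_jm^jKu^j$. Hence
\begin{equation}\label{eq:small}
\sum_{E\in\Sol^\circ}\int h^E\,d\alpha^E+\Big\|f-p+\sum_{E\in\Sol^\circ}\int\nabla_pg^E(s,p)\,d\alpha^E(s)\Big\|_Y\le C\theta\,.
\end{equation}

\emph{Step 2: compression.} By Lemma \ref{lem:compress}, \eqref{eq:small} remains true, with another constant, when each $\alpha^E$ is replaced by a measure $\sum_{i=1}^{N_0}a^E_i\delta_{s^E_i}$ of the same mass. If necessary, we add points $s^E_i=0$ of weight zero. Collect these variables in vectors $a$ and $s$, whose dimensions do not depend on $k$. Then $s\to0$ and, along a subsequence, $a\to\bar a$, where $\bar a$ has non-negative entries. The function
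\[
\LL(a,s,p):=\DD(p)+\sum_{E\in\Sol^\circ}\sum_{i=1}^{N_0}a^E_i\,g^E(s^E_i,p)
\]
is analytic near $(\bar a,0,\bar p)$. By \eqref{eq:small}, at the points $(a,s,p)$ of our sequence,
\begin{equation}\label{eq:smallL}
|\LL-\DD(p)|+\sum_{E,i}a^E_i\,|\partial_{a^E_i}\LL|+|\nabla_s\LL|+\|\nabla_p\LL\|_Y\le C\theta\,.
\end{equation}

\emph{Step 3: elimination of $p$.} Letting $k\to\infty$ in \eqref{eq:smallL} gives $\nabla_p\LL(\bar a,0,\bar p)=0$. By \eqref{eq:gE}, at the same point $\LL=\DD(\bar p)=\min J$ and $\nabla_p^2\LL\le-I$. The implicit function theorem provides an analytic solution $\hat p(a,s)$ of $\nabla_p\LL=0$ with $\hat p(\bar a,0)=\bar p$, and
\[
\|p-\hat p(a,s)\|_Y\le C\|\nabla_p\LL(a,s,p)\|_Y\le C\theta\,.
\]
The function $F(a,s):=\LL(a,s,\hat p(a,s))$ is analytic in finitely many variables. It satisfies $F(\bar a,0)=\min J$ and $\nabla F=(\nabla_{a,s}\LL)(a,s,\hat p)$. From \eqref{eq:smallL} we obtain
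\[
|F(a,s)-\DD(p)|+\sum_{E,i}a^E_i\,|\partial_{a^E_i}F(a,s)|+|\nabla_sF(a,s)|\le C\theta\,.
\]
For large $k$ we have $|a^E_i-\bar a^E_i|\le a^E_i$, whether or not $\bar a^E_i=0$. So Lemma \ref{lem:analytic} gives $|F(a,s)-\min J|\le C\theta$, and hence $\DD(p)-\min J\le C\theta$. Finally, \eqref{eq:identity} with $p'=p$ gives $\EE(\mu)\le\DD(p)+\omega$. Thus $\EE(\mu)-\min J\le C\theta$, as required.
\end{proof}

\section{Convergence of the Atomic Gradient Flow}\label{sec:conv}

We now turn to the dynamics. Along an AGF we write $\Delta(t):=\JJ_n(\bc_t,\bu_t)-\min J$, a continuous non-increasing function.

\begin{thm}[\textit{Exact global convergence}]\label{thm:global}
Assume \ref{a1}--\ref{a3}. Let $\lambda$ be a probability measure on $[0,\infty)\times\tB$ with $\int c^2\,d\lambda<\infty$ and
\begin{equation}\label{eq:support}
\lambda\big((0,\infty)\times O\big)>0\qquad\text{for every non-empty relatively open }O\subset\tB\,.
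\end{equation}
For each $n$ choose an initial point in $\Omega^n$, with empirical measure $\lambda_n$. Suppose that $\lambda_n\to\lambda$ narrowly and $\int c^2\,d\lambda_n\to\int c^2\,d\lambda$.

Then there are $\beta_0,C>0$, depending only on $\Phi,f,\varrho,\lambda$, and there is $n_0\in\mathbb N$, such that for all $\beta\le\beta_0$ and $n\ge n_0$ every AGF from the chosen initial point satisfies
\begin{equation}\label{eq:rate}
0\le J\Big(\frac1n\sum_{j=1}^n(c^j_t)^2u^j_t\Big)-\min J\le\Delta(t)\le\frac C{\beta t}\qquad\forall t>0\,.
\end{equation}
In particular, the $L^1$-distance from $\frac1n\sum_j(c^j_t)^2u^j_t$ to the set of minimizers of $J$ tends to $0$ as $t\to\infty$.
\end{thm}

The theorem follows from two propositions, which are proved in the next subsections. The first holds for all $n$ and all $\beta\in(0,1]$.

\begin{prop}[\textit{Local phase}]\label{prop:local}
Assume \ref{a1}--\ref{a3}, and let $\varepsilon_0$ be as in Theorem \ref{thm:loj}. There is $C_1=C_1(\Phi,f)$ such that every AGF with $\Delta(T)<\varepsilon_0$ satisfies $\Delta(t)\le\frac{C_1}{\beta(t-T)}$ for all $t>T$.
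\end{prop}

\begin{prop}[\textit{Global phase}]\label{prop:enter}
In the setting of Theorem \ref{thm:global}, there are $T,\beta_0>0$, depending only on $\Phi,f,\varrho,\lambda$, and there is $n_0$, such that $\Delta(T)<\varepsilon_0$ whenever $\beta\le\beta_0$ and $n\ge n_0$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:global}]
For $t\ge2T$, the two propositions give $\Delta(t)\le2C_1/(\beta t)$. For $t\le2T$ we have $\Delta(t)\le2T\Delta(0)/t$, and $\Delta(0)$ converges as $n\to\infty$ to a limit determined by $\lambda$. Together with \eqref{eq:sandwich}, this proves \eqref{eq:rate}. The last claim follows because $J$ has compact sublevel sets in $L^1$.
\end{proof}

\begin{rem}
The hypotheses hold almost surely for independent samples from $\lambda$. For instance, one may set all weights equal to $1$ and draw the atoms from a countable dense subset of $\Ext(B)$, each element having positive probability. Since $n_0$ does not depend on $\beta$, one may also take any sequence $\beta=\beta_n\to0$. These choices use no information about $\Phi$ or $f$, and give exact convergence for all large $n$.
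\end{rem}

\subsection{The local phase}

Let $z=(\bc,\bu)$ be obtained from $\tilde z=(\tilde\bc,\tilde\bu)$ by one step of \eqref{eq:scheme}, and let $p$ be the residual of $z$. Then
\begin{equation}\label{eq:step}
c^j-\tilde c^j=-2\tau c^jV_p(u^j)\,,\qquad(c^j)^2\sigma_p(u^j)\le\frac{\varrho(u^j,\tilde u^j)}{\beta\tau}\,,\qquad d_n^2(z,\tilde z)\le2\tau\big(\JJ_n(\tilde z)-\JJ_n(z)\big)\,.
\end{equation}
The first relation is the optimality condition in $c^j$. If $c^j=0$, the one-sided condition forces $\tilde c^j=0$, so it holds in this case too. For the second, replace $u^j$ by $v\in\tB$. The energy changes by
\[
\tfrac1n(c^j)^2\big(V_p(v)-V_p(u^j)\big)+O\big(\|v-u^j\|_{L^1}^2\big)\,,
\]
while by \ref{a3} the penalty increases by at most $\frac1{n\beta\tau}\varrho(u^j,\tilde u^j)\|v-u^j\|_{L^1}+O(\|v-u^j\|^2_{L^1})$. The third relation follows by comparing $z$ with $\tilde z$.

\begin{proof}[Proof of Proposition \ref{prop:local}]
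Consider a step with $\JJ_n(z)\le\min J+\varepsilon_0$. By Theorem \ref{thm:loj}, \eqref{eq:step} and the Cauchy--Schwarz inequality,
\[
\JJ_n(z)-\min J\le\frac{C_0}{n\tau}\sum_{j=1}^n\Big(\frac{c^j|c^j-\tilde c^j|}2+\frac{\varrho(u^j,\tilde u^j)}\beta\Big)\le\frac{C_0}\tau\Big(\frac{\sqrt{\min J+\varepsilon_0}}2+\frac1{\sqrt\beta}\Big)d_n(z,\tilde z)\,.
\]
Since $\beta\le1$, there is $C_1=C_1(\Phi,f)$ with
\[
\frac{\beta\tau}{C_1}\big(\JJ_n(z)-\min J\big)^2\le\JJ_n(\tilde z)-\JJ_n(z)\,.
\]
Because $\Delta(T)<\varepsilon_0$, this applies to all steps after time $T$ when $\tau$ is small. We sum over the steps between two times $T\le t_1<t_2$, use that the energy decreases, and let $\tau\to0$. This gives
\[
\frac\beta{C_1}(t_2-t_1)\,\Delta(t_2)^2\le\Delta(t_1)-\Delta(t_2)\,.
\]
As long as $\Delta>0$, the non-decreasing function $1/\Delta$ thus has derivative at least $\beta/C_1$ almost everywhere on $(T,\infty)$. The claim follows.
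\end{proof}

\subsection{The global phase}

Let $p_t$ be the residual along an AGF, and write $V_t:=V_{p_t}$. Passing to the limit in the first relation of \eqref{eq:step} gives
\begin{equation}\label{eq:weights}
\frac d{dt}(c^j_t)^2=-4(c^j_t)^2\,V_t(u^j_t)\,.
\end{equation}
Summing the third relation and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:displacement}
\frac1n\sum_{j=1}^n\sup_{t\le T}\varrho^2(u^j_t,u^j_0)\le2\beta T\,\JJ_n(\bc_0,\bu_0)\,.
\end{equation}
The next argument is a metric version of the perturbed mirror descent estimate of \cite{C22}.

\begin{proof}[Proof of Proposition \ref{prop:enter}]
Let $A:=1+\lim_n\JJ_n(\bc_0,\bu_0)$. For large $n$ the energy stays below $A$, so $\frac1n\sum_j(c^j_t)^2\le A$ and $\|p_t\|_Y\le\sqrt{2A}$. Write a minimizer as $\bar u=\sum_ib_iv_i$, as in Theorem \ref{thm:sparse}, and put $b:=\sum_ib_i$. We apply \eqref{eq:identity} with $p'=p_t$ to the current configuration and to $\sum_ib_i\delta_{v_i}$. This gives
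\begin{equation}\label{eq:convexity}
\Delta(t)\le\frac1n\sum_j(c^j_t)^2V_t(u^j_t)-\sum_ib_iV_t(v_i)\,.
\end{equation}

Choose $\delta>0$ such that $b\sqrt{2A}\,\|Ku-Kv_i\|_Y\le\varepsilon_0/4$ whenever $\varrho(u,v_i)\le2\delta$. By \eqref{eq:support}, there is $\kappa\in(0,1)$ such that each open set $\{(c,u):c>\kappa,\ \varrho(u,v_i)<\delta\}$ has $\lambda$-measure greater than $3\kappa$. The same then holds for $\lambda_n$ when $n\ge n_0$. Set
\[
T:=\frac{A+b\log(A/\kappa^3)}{\varepsilon_0}\,,\qquad\beta_0:=\min\Big\{1,\frac{\kappa\delta^2}{2AT}\Big\}\,.
\]

Let $\beta\le\beta_0$. By \eqref{eq:displacement}, at most $\kappa n$ atoms move farther than $\delta$ before time $T$. Also, at most $\kappa n$ particles have $(c^j_T)^2>A/\kappa$. So for each $i$ there is an index $j(i)$ with
\[
c^{j(i)}_0>\kappa\,,\qquad(c^{j(i)}_T)^2\le A/\kappa\,,\qquad\sup_{t\le T}\varrho(u^{j(i)}_t,v_i)\le2\delta\,.
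\]
By \eqref{eq:weights},
\[
-\int_0^TV_t(u^{j(i)}_t)\,dt\le\frac14\log\frac A{\kappa^3}\,,\qquad\int_0^T\frac1n\sum_j(c^j_t)^2V_t(u^j_t)\,dt\le\frac A4\,.
\]
Replacing each $v_i$ by $u_t^{j(i)}$ in \eqref{eq:convexity} costs at most $\varepsilon_0/4$. Integrating over $[0,T]$ and using that $\Delta$ decreases, we obtain
\[
T\Delta(T)\le\frac14\Big(A+b\log\frac A{\kappa^3}\Big)+\frac{T\varepsilon_0}4=\frac{T\varepsilon_0}2\,.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Deblurring with any number of measurements}

Let $G$ be a real-analytic function on $\T^d$, for instance the periodic heat or Poisson kernel at a positive time. Let $U\subset\T^d$ be a measurable observation window and $\alpha>0$. The problem
\[
\min_{u\in\mathcal M}\ \frac1{2\alpha}\|G*u-f_0\|^2_{L^2(U)}+|Du|(\T^d)
\]
satisfies \ref{a2} with $Y=L^2(U)$, $\Phi(x)=\alpha^{-1/2}G(\cdot-x)$ and $f=\alpha^{-1/2}f_0$. For $2\le d\le7$, its minimizers therefore take finitely many values, whatever $f_0\in L^2(U)$ and $\alpha$ are.

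The number of atoms stays bounded when the measurements are refined. Let $Q:Y\to Y'$ be a linear map of Hilbert spaces with norm at most $1$, such as averaging over pixels, and let the data $f'\in Y'$ have norm at most $R$. The optimal residual $\bar p'$ for the operator $QK$ gives the dual variable $\eta_{Q^*\bar p'}$, and $\|Q^*\bar p'\|_Y\le R$. So Theorem \ref{thm:sparse} holds for all such $Q$ with the same $N(\Phi,R)$.

\subsection{Degenerate problems}

Let $K$ be convolution with the heat kernel, with $Y=L^2(\T^d)$. For $m\ge2$, let
\[
\eta(x):=\gamma\cos^{2m-1}(2\pi x_1)\,,\qquad\text{with $\gamma$ chosen so that }\int_0^{1/4}\eta\,dx_1=1\,.
\]
Then $\eta=\operatorname{div}z$ for the periodic field $z:=(\int_0^{x_1}\eta)\,e_1$, and $|z|\le1$. The slab $E:=\{|x_1|<\frac14\}$ satisfies $\int_E\eta=2=P(E)$. Since $\eta$ is a trigonometric polynomial with zero mean, $\eta=\eta_p$ for some $p\in Y$. By \eqref{eq:opt} and the injectivity of $K$, the function $\chi_E$ is the unique minimizer for the data $f:=K\chi_E+p$.

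Here the Jacobi operator is $-\Delta_\Sigma$, which vanishes on constants. So $E$ is not strictly stable, and the usual non-degeneracy hypotheses fail. Theorems \ref{thm:loj} and \ref{thm:global} still apply.

\subsection{Necessity of analyticity}

Theorem \ref{thm:sparse} fails for convolutions with $C^\infty$ kernels. Let $\vartheta\in C_c^\infty((0,\frac12))$ take values in $[0,1]$ and equal $1$ on $[\frac18,\frac14]$. Set $z(x):=\vartheta(|x|)\,x/|x|$ and $\eta:=\operatorname{div}z$. Let $\bar u\in\mathcal M$ be smooth, non-constant, radial and non-increasing, with gradient supported in $\{\frac18\le|x|\le\frac14\}$. Then $\int\eta\,v\le\RR(v)$ for all $v$, with equality at $\bar u$.

Define an even, smooth kernel $G$ by its Fourier coefficients
\[
\hat G(\xi):=|\hat\eta(\xi)|^{1/2}+e^{-|\xi|}\,.
\]
Convolution with $G$ is injective, and $\eta=G*p$ for some $p\in L^2(\T^d)$. So $\bar u$ is the unique minimizer for the data $f:=G*\bar u+p$. It takes infinitely many values, whereas a combination of $n$ elements of $\tB$ takes at most $2^n$. Hence $\min\JJ_n>\min J$ for every $n$, and the conclusion of Theorem \ref{thm:global} fails as well.

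\begin{thebibliography}{99}
\bibitem{Allard} W.~K. Allard, On the first variation of a varifold, \emph{Ann. of Math.} 95 (1972).
\bibitem{ACMM} L.~Ambrosio, V.~Caselles, S.~Masnou, J.-M. Morel, Connected components of sets of finite perimeter and applications to image processing, \emph{J. Eur. Math. Soc.} 3 (2001).
\bibitem{AGS} L.~Ambrosio, N.~Gigli, G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, Birkh\"auser, 2005.
\bibitem{ACZ} C.~Amend, M.~Carioni, K.~Zemas, Atomic Gradient Flows: Gradient Flows on Sparse Representations, arXiv:2603.25675 (2026).
\bibitem{Boyer} C.~Boyer, A.~Chambolle, Y.~De Castro, V.~Duval, F.~de Gournay, P.~Weiss, On representer theorems and convex regularization, \emph{SIAM J. Optim.} 29 (2019).
\bibitem{BC} K.~Bredies, M.~Carioni, Sparsity of solutions for variational inverse problems with finite-dimensional data, \emph{Calc. Var. Partial Differential Equations} 59 (2020).
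\bibitem{BCFW} K.~Bredies, M.~Carioni, S.~Fanzon, D.~Walter, Asymptotic linear convergence of fully-corrective generalized conditional gradient methods, \emph{Math. Program.} 205 (2024).
\bibitem{CDPP} A.~Chambolle, V.~Duval, G.~Peyr\'e, C.~Poon, Geometric properties of solutions to the total variation denoising problem, \emph{Inverse Problems} 33 (2017).
\bibitem{C22} L.~Chizat, Sparse optimization on measures with over-parameterized gradient descent, \emph{Math. Program.} 194 (2022).
\bibitem{CB} L.~Chizat, F.~Bach, On the global convergence of gradient descent for over-parameterized models using optimal transport, \emph{NeurIPS} (2018).
\bibitem{DDP} Y.~De Castro, V.~Duval, R.~Petit, Exact recovery of the support of piecewise constant images via total variation regularization, \emph{Inverse Problems} 40 (2024).
\bibitem{FSP} Y.~De Castro, S.~Gadat, C.~Marteau, Fast Spawn\&Prune (FS\&P): Global convergence of stochastic conic particle gradient descent via birth/death process, arXiv:2605.19784 (2026).
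\bibitem{Fleming} W.~H. Fleming, Functions with generalized gradient and generalized surfaces, \emph{Ann. Mat. Pura Appl.} 44 (1957).
\bibitem{GT} D.~Gilbarg, N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{HS} C.~Huneke, I.~Swanson, \emph{Integral Closure of Ideals, Rings, and Modules}, Cambridge University Press, 2006.
\bibitem{Loj} S.~{\L}ojasiewicz, \emph{Ensembles semi-analytiques}, IH\'ES lecture notes, 1965.
\bibitem{Maggi} F.~Maggi, \emph{Sets of Finite Perimeter and Geometric Variational Problems}, Cambridge University Press, 2012.
\bibitem{Morgan} F.~Morgan, On finiteness of the number of stable minimal hypersurfaces with a fixed boundary, \emph{Indiana Univ. Math. J.} 35 (1986).
\bibitem{Morrey} C.~B. Morrey, On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations I, \emph{Amer. J. Math.} 80 (1958).
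\bibitem{PPP} R.~Petit, C.~Poon, G.~Peyr\'e, On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities, arXiv:2605.10775 (2026).
\bibitem{ROF} L.~Rudin, S.~Osher, E.~Fatemi, Nonlinear total variation based noise removal algorithms, \emph{Physica D} 60 (1992).
\bibitem{Simon} L.~Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, \emph{Ann. of Math.} 118 (1983).
\bibitem{SimonGMT} L.~Simon, \emph{Lectures on Geometric Measure Theory}, Australian National University, 1983.
\bibitem{Tomi} F.~Tomi, On the local uniqueness of the problem of least area, \emph{Arch. Rational Mech. Anal.} 52 (1973).
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:closure}}\label{app:closure}

(i) Convergence in $L^1$ implies narrow convergence of the distributions of values. A narrow limit of measures supported on two points is supported on at most two points. So each $u\in\tB\setminus\{0\}$ takes exactly two values. As it has zero mean, $u=a\chi_E$ with $E=\{u>0\}$, and $aP(E)=\RR(u)\le1$. If $u_k\to u\ne0$, the two values of $u_k$ converge to those of $u$. This gives the continuity of $a$ and of $\one_E$.

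(ii) Suppose first that $E$ has $C^1$ boundary and that $E$ and $\T^d\setminus\overline E$ are connected. Such sets are simple, since connected open sets of finite perimeter are indecomposable \cite{ACMM}. Near a boundary point, $E$ is the subgraph of a function $h$. Replace $h$ by $h+\frac tk\vartheta\sin(kx_1)$, where $\vartheta\ne0$ is a cutoff function.

The perimeter of the new set is continuous in $t\ge0$ and equals $P(E)$ at $t=0$. For large $k$ it is at least $ct-C$, with $c>0$ and $C$ independent of $k$. So it equals $1/a$ for some bounded sequence $t_k$. The corresponding sets are simple and converge to $E$, which gives $a\chi_E\in\tB$.

Now let $d\ge3$. By the first case, it suffices to approximate $E$ in measure and in perimeter by smooth connected sets with connected complement. We may assume that $E$ is smooth. If one of the two phases is disconnected, then, since $\T^d$ is connected, two of its components are joined by an arc running through the other phase. Transfer a tube of radius $\epsilon$ around this arc to the first phase, and round the corners.

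This lowers the number of components of the first phase. It does not change that of the second, because $d\ge3$. The perimeter changes by $O(\epsilon^{d-2})$ and the volume by $O(\epsilon^{d-1})$. Finitely many such steps give the approximation.

(iii) For a.e.\ $\rho\in(0,R)$, with $B_\rho:=B_\rho(x)$,
\[
P(E\cap B_\rho)+P(E\setminus B_\rho)=P(E)+2\mathcal H^1(E\cap\partial B_\rho)\,.
\]
Both sets on the left have positive measure. Indecomposability therefore forces $\mathcal H^1(E\cap\partial B_\rho)>0$, and the same holds for the complement of $E$. So the variation of $\one_E$ along $\partial B_\rho$ is at least $2$. Integrating in $\rho$ gives the claim.\qed

\subsection{Proof of Lemma \ref{lem:graph}}\label{app:graph}

We use the following results of Allard \cite{Allard}; see also \cite[\S\S17, 24, 42]{SimonGMT}. Let $W$ have density at least $1$ a.e.\ and satisfy $|\delta W(X)|\le\Lambda\int|X|\,d\|W\|$. Then $W$ is rectifiable, and $\|W\|(B_\rho(x))\ge c\rho^{d-1}$ for $x\in\spt\|W\|$ and $\rho\le\frac14$, with $c=c(d,\Lambda)>0$. Moreover, there are $\delta,\gamma>0$, depending only on $d$, with the following property. Suppose that $x\in\spt\|W\|$, $\Lambda\rho\le\delta$, and $\|W\|(B_\rho(x))$ is at most $1+\delta$ times the area of a flat $(d-1)$-disc of radius $\rho$. Then in $B_{\gamma\rho}(x)$ the support of $\|W\|$ is a $C^{1,1/2}$ graph over a hyperplane, with uniform scale-invariant bounds.

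(i) Any weak limit of $\|W_k\|$ dominates $|D\one_E|$ and has the same mass. So $\|W_k\|$ converges weakly to the area measure of $\Sigma$. By the lower mass bound, the supports converge to $\Sigma$ in the Hausdorff distance, and they are eventually empty if $\Sigma$ is empty.

Since $\Sigma$ is smooth, there is a fixed $\rho>0$ such that, for large $k$, the hypotheses of the regularity theorem hold at every point of $\spt\|W_k\|$. By the Arzel\`a--Ascoli theorem, the local graphs converge to $\Sigma$ in $C^1$. So $\spt\|W_k\|$ is the normal graph of some $\phi_k$, with $\phi_k\to0$ in $C^1(\Sigma)$. The function $\one_{E_k}$ is locally constant off this graph and converges to $\one_E$. Hence $E_k=E_{\phi_k}$ for large $k$.

(ii) The function $\phi_k$ is a $C^1$ weak solution of a uniformly elliptic quasilinear equation with bounded right-hand side. Difference quotients give $\phi_k\in W^{2,2}$, so the equation can be written as $A_k:\nabla^2\phi_k=b_k$. The coefficients $A_k$ are continuous and converge uniformly to the identity. Moreover $b_k\to0$ in $L^\infty$, because $\NN(0,\eta_0)=0$. The $L^q$ theory of \cite[Chapter 9]{GT} gives $\|\phi_k\|_{W^{2,q}}\le C(\|b_k\|_{L^q}+\|\phi_k\|_{L^q})\to0$.\qed

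\subsection{Proof of Lemma \ref{lem:analytic}}\label{app:analytic}

We may assume $\bar x=0$ and $F(0)=0$. If the claim fails, the origin lies in the closure of the semianalytic set
\[
\Big\{(x,y)\in\R^m\times\R:\ \sum_i\big(x_i\,\partial_iF(x)\big)^2<y^2F(x)^2\Big\}\,.
\]
The curve selection lemma \cite{Loj} gives an analytic arc $(x(t),y(t))$ that starts at the origin and lies in this set for small $t>0$. The analytic function $F(x(t))$ vanishes at $t=0$ but not for small $t>0$. Comparing leading terms gives $|F(x(t))|\le2\,|t\frac d{dt}F(x(t))|$ and $|t\,x_i'(t)|\le C|x_i(t)|$. Therefore
\[
|F(x(t))|\le C\sum_i|x_i(t)\,\partial_iF(x(t))|\le C\,|y(t)|\,|F(x(t))|\,,
\]
which is impossible for small $t>0$.\qed

\end{document}
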